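# Minimax Rates for the Level of a Varying Cointegrating Coefficient With Noninvertible Errors and Endogeneity

Claude

*Autonomous unpublished manuscript*

This article determines how accurately a varying cointegrating coefficient can be estimated when the errors are noninvertible and the regressor may be endogenous through finitely many leads and lags. The regressor is a Gaussian random walk, the covariate is iid with a known density, and the coefficient has known Hölder smoothness $s>1/2$. The exogenous part of the error is Gaussian, with spectral zeros of a known common order at known nonzero frequencies. We obtain the exact minimax rate for the level (the mean) of the coefficient, and from it the rate for the whole curve. Depending on the parameters, (a) the level, a single number, can be harder to estimate than the rest of the curve, (b) adding one lead or lag can worsen the exponent, and (c) the optimal rate can be faster than $1/n$ and unattainable without the dates at which the random walk is near zero.

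KEY WORDS: Integrated time series; Leads and lags; Local time; Minimax lower bound; Varying-coefficient model.

## 1. INTRODUCTION

Kernel estimators of varying cointegrating coefficients are by now well understood. Their limit theory was begun by Cai, Li, and Park (2009) and Xiao (2009). Sun and Li (2011) found that cross-validation yields errors of order $n^{-3/4}$ for the local constant fit and $n^{-4/5}$ for the local linear fit. They also argued that neither serial correlation nor endogeneity affects these rates.

Phillips and Wang (2023) corrected the local constant limit theory, Wang and Phillips (2024) extended it to local polynomials, and Liang, Shen, and Wang (2023) treated endogeneity further. The rates for a nonconstant curve in these articles are slower than $1/n$, the rate obtained for constant coefficients by Li et al. (2017). We ask how far the rates can be improved by any method, and whether the best rate is also insensitive to endogeneity.

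The model is

$$Y_t=X_t\beta(Z_t)+u_t,\qquad X_t=X_{t-1}+v_t,\qquad 1\le t\le n, \tag{1.1}$$

$$u_t=\sum_{j=-k_0}^{q-k_0-1}\alpha_jv_{t-j}+\varepsilon_t, \tag{1.2}$$

where $X_0=0$, $0\le k_0\le q$, and the $q$ coefficients $\alpha_j$ are unknown. The regressor is exogenous when $q=0$. The case $q=2k_0+1$ is the specification in Assumption A3″ of Sun and Li (2011), who follow Saikkonen (1991). That assumption requires a positive long-run variance but lets the spectrum of $\varepsilon_t$ vanish at other frequencies, as it does for overlapping averages. We study this case. We call $\mu=E\beta(Z_t)$ the *level* and $\beta-\mu$ the *shape*.

An example conveys the results. Let $\beta$ have two derivatives and let $\varepsilon_t=e_t+2e_{t-1}+e_{t-2}$, with $e_t$ iid normal.

- The shape can be estimated at rate $n^{-5/4}$.
- With an exogenous regressor, the minimax rate for the level and for the whole curve is $n^{-9/8}$.
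- One unknown contemporaneous coefficient $\alpha_0$ slows both of these rates to exactly $1/n$.
- With an exogenous regressor, no estimator of the level that ignores the responses with $|X_t|\le\eta\sqrt n$ can beat $n^{-17/16}$, however small the fixed $\eta>0$ is.

Several ingredients have precedents. Spectral zeros accelerate estimation in parametric regression (Adenstedt 1974; Davis and Song 2011). Xiao et al. (2003) used filtered pilot residuals to improve the variance constant of kernel regression. The closest published minimax result we know is that of Yang (2001) for stationary random designs. Under conditions on the error covariance, his rate is the worse of two, one determined by the function class and the other by the dependence. Kulik and Raimondo (2009) separate level from shape under long memory.

The fast rate for the shape does not rest on the unit root, and it serves here as an input. Our contribution is the rate for the level, in which smoothness, dependence, endogeneity, and the recurrence of $X_t$ do not separate.

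Section 2 gives the assumptions and the rates. Section 3 constructs estimators that attain them, and Section 4 works out examples. The two appendices prove the lower and upper bounds.

## 2. MINIMAX RATES WITH AN $I(1)$ REGRESSOR

### 2.1 The Risk Criterion and Regularity Conditions

All processes are indexed by the integers. We work under four conditions.

**A1** The $Z_t$ are iid on $[0,1]$ with a known density $f$, where $0<f_0\le f\le f_1<\infty$.

**A2** The function $\beta$ ranges over a ball of fixed radius about 0 in the Hölder space of order $s>1/2$ on $[0,1]$. (The derivative of order $\lceil s\rceil-1$ is Hölder with exponent $s-\lceil s\rceil+1$.) The vector $\alpha$ ranges over $[-1,1]^q$.

**A3** The $v_t$ are iid $N(0,1)$, and $\varepsilon_t$ is a centered stationary Gaussian process. The sequences $\{Z_t\}$, $\{v_t\}$, and $\{\varepsilon_t\}$ are mutually independent.

**A4** The spectral density of $\varepsilon_t$ lies between two positive multiples of $|P(e^{i\omega})|^{2r}$. Here $r\ge1$ is an integer, and $P$ is a real polynomial of degree $\kappa\ge1$ with $P(1)=1$, whose zeros are simple and lie on the unit circle.

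Estimators may depend on $s,r,P,q,k_0$, and $f$. A sequence $a_n$ is a *lower rate* if there is $c>0$ such that, for all large $n$, every estimator has error at least $ca_n$ with probability at least $c$ at some $(\beta,\alpha)$. It is the *minimax rate* if, in addition, some estimator has error $O_p(a_n)$ uniformly in $(\beta,\alpha)$. Errors of functions are measured in $L^2[0,1]$.

### 2.2 Main Results

Put $p=\lfloor q/\kappa\rfloor$ and

$$\Lambda_n=n^{\frac{4s(r-p)+\max(r,\,2p+1)}{2(r+s)}}(\ln n)^{1\{r=2p+1\}},\qquad \delta_n=(n^2+\Lambda_n)^{-1/2},\qquad \rho_n=n^{-\frac{s(2r+1)}{2(r+s)}}. \tag{2.1}$$

**Theorem 2.1.** Under Assumptions A1–A4, the minimax rate for the level $\mu$ is $\delta_n$.

The lower and upper bounds match up to constants, including the logarithm. Combined with a rate for the shape, they settle how far the rates for the whole curve can be improved.

**Theorem 2.2.** Under Assumptions A1–A4, the minimax rate is (i) $\rho_n$ for the shape $\beta-\mu$ and (ii) $\max(\rho_n,\delta_n)$ for $\beta$.

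Because $(2r-1)(2s-1)>0$, the rate in (ii) is polynomially faster than the usual kernel rate $n^{-2s/(2s+1)}$. The next theorem locates the information about the level.

**Theorem 2.3.** Let Assumptions A1–A4 hold and fix $\eta>0$. Among estimators of $\mu$ that do not use $Y_t$ at dates with $|X_t|\le\eta\sqrt n$, a lower rate is

$$\Big(n^2+n^{\frac{4s(r-p)+2p+1}{2(r+s)}}\Big)^{-1/2}.$$

This is polynomially slower than $\delta_n$ whenever $r>2p+1$ and $n\delta_n\to0$. Yet the expected fraction of dates discarded is at most a constant multiple of $\eta$.

### 2.3 The Roles of Endogeneity and Recurrence

We explain (2.1) informally. Once the shape has been estimated with accuracy $\rho_n$, its unexplained part acts like white noise with standard deviation $\rho_n|X_t|$. A filter of length $\ell$ and unit norm, tuned to the zeros of $P$, reduces $\varepsilon_t$ to size $\ell^{-r}$. When $|X_t|$ is near $x$, the two kinds of noise balance at $\ell=(\rho_nx)^{-1/r}$.

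The level enters the filtered data through the increments $v_t$, and so do the leads and lags. The $q$ unknown coefficients can imitate the level to order $p$ at each zero of $P$, which shrinks the signal to $\ell^{-p}$. The information per date is therefore $\ell^{2r-2p-1}$, which is proportional to $x^{-(2r-2p-1)/r}$. This is integrable at $x=0$ exactly when $r<2p+1$. Otherwise the visits of $X_t$ to small values dominate.

If $q\ge\kappa(r-1)$, then $\Lambda_n=o(n^2)$. With that many leads and lags, no estimator of $\mu$ or $\beta$ improves on $1/n$, for any $s$.

## 3. ESTIMATORS THAT ATTAIN THE RATES

Write $\rho=\rho_n$ and define

$$\ell_0=n^{\frac{s}{r+s}},\quad \ell_1=n^{\frac{2s-1}{2(r+s)}},\quad m=n/\ell_1,\qquad\text{so that}\quad \rho^2=m^{-2s}=n^{-1}\ell_1^{-2r}=\ell_0^{-2r-1}. \tag{3.1}$$

Let $L$ be the lag operator and $F=L^{-1}$. The letter $\zeta$ ranges over the zeros of $P$, and finite vectors are extended by zeros. Fix a smooth function $\phi\ge0$, not identically 0, supported in $[1/3,2/3]$. The *filter of length* $\ell$ is $(1-F)h$, where

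$$h_t=\ell^{-1/2}\phi(t/\ell)\sum_\zeta\zeta^t. \tag{3.2}$$

It is real, and by translation it can be placed on any stretch of $\ell$ consecutive dates.

*Step 1: Removing the level and the endogeneity.* Cut $(n/2,n-q]$ into blocks, each made of $q+2$ stretches of length $\lceil\ell_1\rceil$. Keep the half of the blocks with the largest values of $\min_t|X_t|$. Their number $n_0$ is of order $m$.

In each retained block, choose a nonzero combination $w$ of its $q+2$ filters such that $\sum_tw_tX_{t+k_0-i}=0$ for $i=0,\dots,q$. Scale it so that $c_t=w_tX_t$ has $\sum_tc_t^2=1$. For block $j$ this gives

$$Y_j^*=\sum_tw_tY_t=\sum_tc_t\beta(Z_t)+\varepsilon_j^*,\qquad \varepsilon_j^*=\sum_tw_t\varepsilon_t,\qquad \sum_tc_t=0. \tag{3.3}$$

*Step 2: A pilot estimator of the shape.* For $1\le k\le k^*=\lceil\ln^2n\rceil$, form disjoint groups of $n_k=\lfloor n_0/(2k^2)\rfloor$ retained blocks. Let $m_k$ be the largest power of 2 not exceeding $c_*n_k$, where $c_*>0$ is a small constant depending on $s,f_0,f_1$.

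Let $\Pi_k$, with kernel $\Pi_k(z,z')$, be the $L^2$ projection onto the functions that have integral 0 and are polynomials of degree less than $s$ on each of $m_k$ equal cells. Starting from $\tilde\beta_{k^*+1}=0$, compute

$$\tilde\beta_k=\tilde\beta_{k+1}+\frac1{f_1n_k}\sum_{j\in\text{group }k}\Big\{\sum_tc_t\Pi_k(\cdot,Z_t)\Big\}\Big\{Y_j^*-\sum_tc_t\tilde\beta_{k+1}(Z_t)\Big\}, \tag{3.4}$$

where $t$ runs over block $j$. Put $\tilde\beta=\tilde\beta_1$.

*Step 3: The level.* On the dates $q<t\le n/2$, define the matrix $\Omega$ by

$$w^T\Omega w=\|P(F)^rw\|^2+\rho^2\sum_tX_t^2w_t^2. \tag{3.5}$$

Let $\hat w$ minimize (3.5) subject to $\sum_tw_tX_{t+k_0-i}=1$ for $i=0,\dots,q$. Set

$$\hat\beta=\tilde\beta+\sum_t\hat w_t\{Y_t-X_t\tilde\beta(Z_t)\},\qquad \hat\mu=\int\hat\beta f.$$

This step is a leads-and-lags regression fitted by generalized least squares. The estimator $\hat\beta$ uses $f$ only through $f_0$ and $f_1$. We do not address the data-driven choice of $s$, $r$, $P$, or $q$.

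## 4. EXAMPLES

Table 1 evaluates (2.1) for $s=2$ and $\varepsilon_t=(1+L)^re_t$, with $e_t$ iid normal. An entry $x$ stands for the rate $n^{-x}$. The exponent for the whole curve is the smaller of the shape and level entries. The local linear exponent is $4/5$.

**Table 1. Minimax exponents for twice differentiable coefficients**

| $r$ | Shape | Level, $q=0$ | Level, $q=1$ | Level, $q=3$ |
|---|---|---|---|---|
| 1 | 1 | 1 | 1 | 1 |
| 2 | 5/4 | 9/8 | 1 | 1 |
| 3 | 7/5 | 27/20 | 1 | 1 |
| 4 | 3/2 | 3/2 | 7/6 | 1 |
| 5 | 11/7 | 45/28 | 37/28 | 1 |

Overlapping sums of iid normal shocks, over any fixed horizon of at least two periods, have $r=1$. For $s=2$, the minimax rate for the whole curve is then $1/n$ for every $q$.

The triangular average $\varepsilon_t=(1+L+L^2)^2e_t$ has $r=\kappa=2$. For $s=2$, contemporaneous endogeneity ($q=1$) leaves the rate at $n^{-9/8}$, whereas adding a lead or a lag slows it to $1/n$.

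## APPENDIX A: PROOFS OF THE LOWER BOUNDS

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n,\beta,\alpha$. We write $\asymp$ for two-sided bounds up to such constants and $\preceq$ for the positive semidefinite order. Intervals of dates are intervals of integers. Let $\Sigma$ be the covariance matrix of $(\varepsilon_1,\dots,\varepsilon_n)$. For positive definite $S$, we use

$$w^T\Sigma w\asymp\|P(F)^rw\|^2,\qquad d^TS^{-1}d=\sup_w\frac{(w^Td)^2}{w^TSw}. \tag{A.1}$$

The first relation follows from A4 and Parseval's identity. If $p>r$, read $r$ for $p$ in this appendix; the claimed rates for the level are of order $1/n$ in both cases. We allow estimators to see the entire path of $X$.

### Proof of the Lower Bound in Theorem 2.1

Let $K=\lceil(2r+2)\log_2n\rceil$. For $k\le K+1$, cut $U_k=(1/(k+1),1/k]$ into $\lceil m|U_k|\rceil$ equal bins. The bin widths lie in $[1/(2m),1/m]$. On each bin $b$, take a weighted difference $\psi_b$ of two disjoint smooth bumps such that

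$$E[\psi_b(Z_t)\mid Z_t\in b]=0,\qquad E[\psi_b^2(Z_t)\mid Z_t\in b]=1,\qquad \|\psi_b^{(j)}\|_\infty\le C_jm^j.$$

The identity $X_t+\sum_j\alpha_jv_{t-j}=a(L)X_{t+k_0}$ gives a bijection between vectors $\alpha\in\mathbb R^q$ and real polynomials $a$ of degree at most $q$ with $a(1)=1$. Let $\alpha^*$ correspond to $a=P^p$, and put $d_t=P(L)^pX_{t+k_0}$. With $\sigma_k^2=c_02^{-k}\rho^2$, consider

$$\beta=\delta_n\vartheta_0+\sum_{k\le K}\sigma_k\sum_{b\subset U_k}\vartheta_b\psi_b,\qquad \alpha=\delta_n\vartheta_0\alpha^*, \tag{A.2}$$

where every coordinate of $\vartheta$ lies in $[-1,1]$. Since $\rho=m^{-s}$ and the supports are disjoint, A2 holds for a small constant $c_0$. Also $\mu=\delta_n\vartheta_0$, and

$$Y=\delta_n\vartheta_0d+\sum_b\vartheta_bA_b+\varepsilon,\qquad A_b=\big(\sigma_kX_t\psi_b(Z_t)\big)_{t=1}^n\quad(b\subset U_k).$$

Put $M_k=\sum_{b\subset U_k}A_bA_b^T$ and $M=M_1+\dots+M_K$.

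Give the coordinates of $\vartheta$ independent priors with density $\cos^2(\pi x/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. The matrix van Trees inequality (Van Trees 1968; see also Gill and Levit 1995) states that if $Y\sim N(\Psi\vartheta,\Sigma)$, then every estimator satisfies

$$E(\hat\vartheta-\vartheta)(\hat\vartheta-\vartheta)^T\succeq(\Psi^T\Sigma^{-1}\Psi+\pi^2I)^{-1}. \tag{A.3}$$

Apply it given $(X,Z)$. The Schur complement and Woodbury formulas yield

$$E[(\hat\vartheta_0-\vartheta_0)^2\mid X,Z]\ge\frac1{\pi^2+\delta_n^2d^T(\Sigma+\pi^{-2}M)^{-1}d}\ge\frac{\pi^{-2}}{1+\delta_n^2d^T(\Sigma+M)^{-1}d}.$$

Let $\mathcal G$ be generated by $X$ and by the labels of the bins, if any, that contain the $Z_t$. Then

$$\Delta_k=E(M_k\mid\mathcal G)=\sigma_k^2\operatorname{diag}\big(X_t^2\,1\{Z_t\in U_k\}\big).$$

Lemma A.2 shows that $E[(\Sigma+M)^{-1}\mid\mathcal G]\preceq C(\Sigma+\Delta_1)^{-1}$ with probability at least $8/9-o(1)$. Lemma A.4 shows that $d^T(\Sigma+\Delta_1)^{-1}d=O_p(\delta_n^{-2})$. Because $d$ is $\mathcal G$-measurable, Markov's inequality gives $\delta_n^2d^T(\Sigma+M)^{-1}d\le C$ with probability at least $1/2$. Hence $E(\hat\vartheta_0-\vartheta_0)^2\ge c$.

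We may truncate $\hat\vartheta_0$ to $[-1,1]$, so the squared error is at most 4. It then exceeds $c/2$ with probability at least $c/8$ under the prior, and therefore at some parameter value. ∎

### Proof of the Lower Bounds in Theorem 2.2

In (A.2), keep only the bins of $U_1$, whose number $m'$ is at least $m/2$, and set all other coordinates to 0. Then $\mu=0$. Taking traces in (A.3) gives

$$\sum_bE[(\hat\vartheta_b-\vartheta_b)^2\mid X,Z]\ge\pi^{-2}\big[m'-\operatorname{tr}\{I-\Sigma(\Sigma+M_1)^{-1}\}\big].$$

With probability at least $8/9$, $\max_{1\le t\le n}X_t^2\le9n$, and then $\Delta_1\preceq xI$ with $x=9c_0\ell_1^{-2r}$. On this event, convexity of the matrix inverse bounds the $\mathcal G$-conditional mean of the trace by

$$x\operatorname{tr}(\Sigma+xI)^{-1}\le Cn\int_{-\pi}^\pi\frac{x\,d\omega}{|P(e^{i\omega})|^{2r}+x}\le Cnx^{1/(2r)}\le Cc_0^{1/(2r)}m.$$

For the first inequality, apply (A.1) to each diagonal entry and use Cauchy–Schwarz in the Fourier inversion formula for $w_t$. These constants do not depend on $c_0$, so the bound is at most $m/4$ for small $c_0$.

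The average of $(\hat\vartheta_b-\vartheta_b)^2$ over the bins thus has mean at least $c$. After truncation it is at most 4, so it exceeds $c/2$ with probability at least $c/8$. Projecting an estimator of $\beta$ onto the orthogonal functions $\psi_b$ shows that its squared error is at least $c\rho^2$ times such an average. This gives the lower rate $\rho_n$ in (i) and (ii).

The lower rate $\delta_n$ in (ii) follows from Theorem 2.1, because $|\int(\hat\beta-\beta)f|\le C\|\hat\beta-\beta\|$ for any estimator $\hat\beta$. ∎

### Auxiliary Lemmas

Write $\nabla=F-1$.

**Lemma A.1.** Let $J$ be an interval of $\ell$ dates, and let $G\subset J$ satisfy $|G|\ge\theta\ell\ge4r$. For a complex sequence $y$, put $\Phi=\ell^{2r}\sum_J|\nabla^ry_t|^2+\sum_G|y_t|^2$. Then, for $0\le k<r$,

$$\max_J|\nabla^ky_t|+\sum_J|\nabla^{k+1}y_t|\le C\theta^{-r}\ell^{-k-1/2}\Phi^{1/2}.$$

*Proof.* Let $y^\circ$ be the polynomial of degree less than $r$ whose differences of orders $0,\dots,r-1$ agree with those of $y$ at $\min J$. Cauchy–Schwarz gives $\sum_J|\nabla^ry_t|\le\ell^{1/2-r}\Phi^{1/2}$. Repeated summation then gives $\max_J|\nabla^k(y-y^\circ)|\le\ell^{-k-1/2}\Phi^{1/2}$ for $k<r$.

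It follows that $\sum_G|y_t^\circ|^2\le4\Phi$, so $|y_t^\circ|^2\le8\Phi/(\theta\ell)$ on at least half of $G$. Among these dates, choose $r$ at mutual distances at least $\theta\ell/(4r)$. Lagrange interpolation at them yields

$$\max_J|\nabla^ky^\circ|\le C\theta^{1-r}\ell^{-k}\{\Phi/(\theta\ell)\}^{1/2}.$$

This bounds the maxima. The sum is at most $\ell\max_J|\nabla^{k+1}y|$ when $k+1<r$, and it was bounded above when $k+1=r$. ∎

To apply the lemma, we separate the zeros of $P$. Let $P_\zeta=P/(z-\zeta)$. By Bézout's identity there are polynomials $B_\zeta$, divisible by $P_\zeta^r$, with $\sum_\zeta B_\zeta=1$. Put

$$Q=(1-P^{r-p})/(1-z),\qquad H_\zeta=z^{-k_0}QP_\zeta^pB_\zeta.$$

Here $Q$ is a polynomial because $P(1)=1$. For $w\in\mathbb R^n$ and $H\in\{B_\zeta,H_\zeta\}$, the sequence $y_t=\zeta^{-t}(H(F)w)_t$ satisfies

$$((F-\zeta)^kH(F)w)_t=\zeta^{t+k}\nabla^ky_t,\qquad \|\nabla^ry\|^2\le Cw^T\Sigma w,\qquad |y_t|^2\le C\sum_{|j-t|\le R}w_j^2, \tag{A.4}$$

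for a fixed integer $R$. The middle bound holds because $P^r$ divides $(z-\zeta)^rH$.

Call a date $i$ *$k$-marked in an interval* $J$ if $[i-R,i+R]\subset J$ and $Z_j\in U_k$ throughout $[i-R,i+R]$. Let $D=4R+2$, and let $\mathcal E\in\mathcal G$ be the event on which the following hold:

- (a) $\max_{1\le t\le n}X_t^2\le9n$.
- (b) $|X_i-X_j|\le|i-j|^{1/2}\ln n$ for all $i,j\in[1,n]$.
- (c) $\max_J|X_t|\ge|J|^{1/2}/\ln n$ for every interval $J\subset[1,n]$ with $|J|\ge\ell_1$.
- (d) Each bin contains at most $2f_1\ell_1$ of $Z_1,\dots,Z_n$.
- (e) For every $k\le K+1$, every interval $J\subset[1,2n]$ with $|J|\ge\ell_1^{1/2}$ has at least $ck^{-D}|J|$ dates that are $k$-marked.

By Kolmogorov's inequality, (a) has probability at least $8/9$. The other four have probability tending to 1, by union bounds. For (b), use Gaussian tails. For (c), cut $J$ into $\lfloor\ln^2n\rfloor$ nearly equal pieces. Their increments are independent, and each exceeds $2|J|^{1/2}/\ln n$ with probability at least $c$. For (d) and (e), use binomial Chernoff bounds, counting disjoint runs of $2R+1$ dates in (e).

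**Lemma A.2.** On $\mathcal E$, $E[(\Sigma+M)^{-1}\mid\mathcal G]\preceq C(\Sigma+\Delta_1)^{-1}$. The same holds with $\Sigma$ replaced by any $\mathcal G$-measurable $\Sigma'\succeq\Sigma$.

*Proof.* Jensen's inequality points the other way. We therefore replace the $M_k$ by their means one at a time, using layer $k+1$ to control the error in layer $k$. Put $W_k=(\Sigma+\Delta_{k+1})^{-1}$. We first show that

$$\sigma_k^2X_t^2(W_k)_{tt}\le Ck^{-2}/\ell_1\qquad(1\le t\le n,\ k\le K). \tag{A.5}$$

Let $J\subset[1,n]$ be an interval of length $\ell$ containing $t$. Let $J'\subset J$ be an interval on which $|X_i|\ge|X_t|/2$, and let $G$ be its set of $(k+1)$-marked dates, with $|G|\ge\theta\ell\ge4r$. Write $w_t=\sum_\zeta(B_\zeta(F)w)_t$. For each corresponding sequence $y$, (A.4) gives $\sigma_k^2X_t^2\sum_G|y_i|^2\le Cw^T\Delta_{k+1}w$. Lemma A.1 and (A.1) then give

$$\sigma_k^2X_t^2(W_k)_{tt}\le C\theta^{-2r}\big(\sigma_k^2X_t^2\ell^{2r-1}+\ell^{-1}\big). \tag{A.6}$$

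If $X_t^2\ge nm^{-1/2}=\ell_1m^{1/2}$, take $\ell=\lceil\ell_1k^{2rD+2}\rceil$. By (b) we may take $J'=J$, and by (e) we may take $\theta=ck^{-D}$. By (a), $\sigma_k^2X_t^2\le C2^{-k}\ell_1^{-2r}$, so (A.5) follows.

If $X_t^2<nm^{-1/2}$, take $\ell=\lceil\ell_1m^{1/(4r)}\rceil$, so that $\sigma_k^2X_t^2\ell^{2r}\le C$. Let $J'$ have length $\lfloor\ell/(4\ln^4n)\rfloor$ and contain the maximizer of $|X_i|$ over $J$. This choice is admissible by (b) and (c), and (e) allows $\theta=c(\ln n)^{-4-D}$. The right side of (A.6) is at most $(\ln n)^Cm^{-1/(4r)}/\ell_1$, which again gives (A.5).

Now put

$$T_k=(\Sigma+M_1+\dots+M_k+\Delta_{k+1})^{-1},\qquad T_0=(\Sigma+\Delta_1)^{-1}.$$

Fix $k\ge1$. Let $\tilde M=M_k-\Delta_k$ and $V=(T_k^{-1}-\tilde M)^{-1}$. The matrix $V$ does not involve $M_k$, and it satisfies $V\preceq T_{k-1}$ and $V\Delta_kV\preceq V$. Using the resolvent identity twice, together with $T_k\preceq W_k$, we get

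$$T_k=V-V\tilde MV+V\tilde MT_k\tilde MV\preceq V-V\tilde MV+V\tilde MW_k\tilde MV. \tag{A.7}$$

Given $\mathcal G$, the $A_b$ are independent, and their entries are independent and centered with bounded kurtosis. Thus the fourth moment of any linear form in $A_b$ is at most $C$ times its squared variance. Let $\Delta^b=E(A_bA_b^T\mid\mathcal G)$. Writing $W_k$ as a sum of rank-one matrices and using Cauchy–Schwarz, we obtain

$$E(\tilde MW_k\tilde M\mid\mathcal G)\preceq\sum_{b\subset U_k}E[(A_b^TW_kA_b)A_bA_b^T\mid\mathcal G]\preceq C\sum_{b\subset U_k}\operatorname{tr}(W_k\Delta^b)\Delta^b\preceq Ck^{-2}\Delta_k.$$

The last step uses (d) and (A.5). Since $\tilde M$ is centered and independent of $V$ given $\mathcal G$, (A.7) yields

$$E(T_k\mid\mathcal G)\preceq(1+Ck^{-2})E(T_{k-1}\mid\mathcal G).$$

The product of these factors is bounded, so $E(T_K\mid\mathcal G)\preceq CT_0$.

Finally, the sequences in (A.4) are supported on $O(n)$ consecutive dates, so $\|y\|\le Cn^r\|\nabla^ry\|$. Hence $\Sigma\succeq cn^{-2r}I\succeq\Delta_{K+1}$, and $(\Sigma+M)^{-1}\preceq2T_K$. Only lower bounds on $\Sigma$ were used, which proves the last assertion. ∎

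We next cut time into blocks whose lengths depend on the position of the walk. Let $\bar x$ denote $|x|$ clipped to $[\sqrt{\ell_0},\sqrt n]$, and set $\lambda(x)=\lceil(\rho\bar x)^{-1/r}\rceil$. By (3.1), $\ell_1\le\lambda(x)\le2\ell_0$. Define

$$\tau_0=0,\qquad \lambda_i=\lambda(X_{\tau_i}),\qquad \tau_{i+1}=\tau_i+\lambda_i,\qquad J_i=(\tau_i,\tau_{i+1}].$$

Let $\mathcal F_i$ be the history of $v$ up to the stopping time $\tau_i$. Put $O_i=\lambda_i^{-1/2}\max_{J_i}|X_t-X_{\tau_i}|$ and $\gamma=2r-2p-1$.

**Lemma A.3.** Let $p<r$.

(i) $E\sum_{\tau_i\le2n}\lambda_i^{\gamma+1}\le C\Lambda_n$.

(ii) If $\mathcal A_i\in\mathcal F_{i+1}$ and $\Pr(\mathcal A_i\mid\mathcal F_i)\ge1/2$, then $\Lambda_n\big/\sum_{\tau_i\le n/4}\lambda_i^{\gamma+1}1_{\mathcal A_i}=O_p(1)$.

*Proof.* These are truncated sums of negative powers of a random walk, of the kind studied by Pötscher (2013). Direct integration gives

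$$\sqrt n\int_0^{\sqrt n}\lambda(x)^\gamma dx\asymp\begin{cases}n\ell_1^\gamma,&\gamma<r,\\ \sqrt n\,\ell_0^{\gamma+1/2}\ln n,&\gamma=r,\\ \sqrt n\,\ell_0^{\gamma+1/2},&\gamma>r,\end{cases} \tag{A.8}$$

and the right side equals $\Lambda_n$ in each case.

On $J_i$, the ratio $\bar X_t/\bar X_{\tau_i}$ and its reciprocal are at most $1+2O_i$. Each conditional moment of $O_i$ is bounded. Hence $\xi_i=\sum_{J_i}\lambda(X_t)^\gamma$ satisfies

$$E(\xi_i\mid\mathcal F_i)\asymp\lambda_i^{\gamma+1},\qquad E(\xi_i^2\mid\mathcal F_i)\le C\lambda_i^{2\gamma+2}.$$

The expectation in (i) is therefore at most $C\sum_{t=1}^{3n}E\lambda(X_t)^\gamma$. The density of $X_t$ is at most $t^{-1/2}$, and $\lambda$ is constant and minimal for $|x|\ge\sqrt n$. So (A.8) proves (i).

For (ii), center $\xi_i$ and $\lambda_i^{\gamma+1}1_{\mathcal A_i}$ at their conditional means. By (i), the resulting martingale sums have variance at most $C\ell_0^{\gamma+1}\Lambda_n$. This is $o(\Lambda_n^2)$, because $\Lambda_n\ge c\sqrt n\,\ell_0^{\gamma+1/2}$. Consequently,

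$$\sum_{\tau_i\le n/4}\lambda_i^{\gamma+1}1_{\mathcal A_i}\ge c\sum_{1\le t\le n/4}\lambda(X_t)^\gamma-o_p(\Lambda_n).$$

If $\gamma<r$, the last sum is at least $cn\ell_1^\gamma$, as required.

Otherwise, let $\nu(x)=\#\{1\le t\le n/4:|X_t|\le x\}$. We use the local time limit theorem (Wang and Phillips 2009, theorem 2.1): for every sequence $x_n\to\infty$ with $x_n=o(\sqrt n)$, the ratio $\nu(x_n)/(x_n\sqrt n)$ converges in law to a positive multiple of Brownian local time at 0. This limit is almost surely positive. If $\gamma>r$, the sum is at least $\ell_0^\gamma\nu(\sqrt{\ell_0})$, which suffices.

If $\gamma=r$, the sum is at least $c\rho^{-1}\sum_x\nu(x)/x$, where $x$ runs over the values $2^j\sqrt{\ell_0}\le(n\ell_0)^{1/4}$, $j\ge0$. There are at least $c\ln n$ such values. Because the limit theorem holds along every sequence, for each $\epsilon>0$ there is $c_\epsilon>0$ such that $\Pr\{\nu(x)<c_\epsilon x\sqrt n\}\le\epsilon$ for all of them. By Markov's inequality, at least half satisfy $\nu(x)\ge c_\epsilon x\sqrt n$ with probability at least $1-2\epsilon$. Since $\rho^{-1}=\ell_0^{r+1/2}$, this proves (ii). ∎

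**Lemma A.4.** $d^T(\Sigma+\Delta_1)^{-1}d=O_p(n^2+\Lambda_n)$.

*Proof.* By (A.1), it suffices to bound $(w^Td)^2$ uniformly over $w$ with $w^T(\Sigma+\Delta_1)w\le1$. From $P^p=P^r+(1-z)QP^p$ and (A.4),

$$w^Td=\sum_t(P(F)^rw)_tX_{t+k_0}+\sum_\zeta\sum_t\zeta^{t+p}v_t\nabla^py_t^\zeta,\qquad y_t^\zeta=\zeta^{-t}(H_\zeta(F)w)_t.$$

The square of the first sum is at most $C\sum_{|t|\le2n}X_t^2=O_p(n^2)$. If $p=r$, then $Q=0$ and we are done.

Let $p<r$, fix $\zeta$, and write $y=y^\zeta$. Only boundedly many terms with $t\le0$ are nonzero. For these, summation from the left gives $|\nabla^py_t|\le C\|\nabla^ry\|$, so they contribute $O_p(1)$. The remaining terms lie in blocks $J_i$ with $\tau_i<n+R$, all contained in $[1,2n]$.

Let $N_i$ be the least integer $N\ge1$ such that $J_i$ contains an interval of length at least $\lambda_i/(4N)$ on which $|X_t|\ge\bar X_{\tau_i}/(2N^2)$. We claim that

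$$\Pr(N_i>N\mid\mathcal F_i)\le Ce^{-cN},\qquad 1\le N\le\ln^2n. \tag{A.9}$$

Write $x=X_{\tau_i}$, and note that $\bar x\le\max(|x|,\sqrt{\lambda_i})$. If $|x|>N\sqrt{\lambda_i}$, then $|X_t|\ge|x|/2\ge\bar x/2$ on all of $J_i$, except with probability at most $2e^{-N^2/8}$.

Otherwise $\bar x\le N\sqrt{\lambda_i}$. Take $N$ consecutive pieces of $J_i$ of length $\lfloor\lambda_i/N\rfloor$. On each piece, given the past, there is probability at least $c$ that the walk moves away from 0 and keeps a displacement of at least $\sqrt{\lambda_i/N}$ throughout the second half. This follows by embedding the walk in a Brownian motion and scaling. Since $\sqrt{\lambda_i/N}\ge\bar xN^{-3/2}$, one successful piece suffices, and (A.9) follows.

With probability tending to 1, (e) holds and all the relevant $N_i$ are at most $\ln^2n$. Let $G$ consist of the 1-marked dates in the interval that defines $N_i$, so that we may take $\theta=c/N_i$. On that interval, $\rho^2X_t^2\ge\lambda_i^{-2r}/(4N_i^4)$. Hence, in Lemma A.1,

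$$\Phi\le CN_i^4\lambda_i^{2r}\Phi_i,\qquad \Phi_i=\sum_{t\in J_i}\big\{|\nabla^ry_t|^2+\sigma_1^2X_t^21\{Z_t\in U_1\}w_t^2\big\},\qquad \sum_i\Phi_i\le C.$$

Let $S_i$ be the largest modulus of a partial sum of $\zeta^tv_t$ over $J_i$. Summation by parts and Lemma A.1 give

$$\Big|\sum_{J_i}\zeta^tv_t\nabla^py_t\Big|^2\le CS_i^2N_i^{2r+4}\lambda_i^\gamma\Phi_i.$$

By Cauchy–Schwarz, the squared modulus of the sum over all blocks is at most $C\sum_iS_i^2N_i^{2r+4}\lambda_i^\gamma$, which does not depend on $w$. Doob's inequality gives $E(S_i^4\mid\mathcal F_i)\le C\lambda_i^2$. With (A.9), this implies

$$E[S_i^2\min(N_i,\ln^2n)^{2r+4}\mid\mathcal F_i]\le C\lambda_i.$$

Lemma A.3(i) completes the proof. ∎

### Proof of Theorem 2.3

Add independent $N(0,n\rho^2)$ noise to every $Y_t$ with $|X_t|\le\eta\sqrt n$. This leaves the estimators under consideration unchanged. It replaces $\Sigma$ by an $X$-measurable matrix $\Sigma'\succeq\Sigma$ satisfying

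$$\Sigma'+\Delta_1\succeq\Sigma+c_\eta\ell_1^{-2r}\operatorname{diag}(1\{Z_t\in U_1\}).$$

Repeat the proof of Lemma A.4 with the matrix on the right, with blocks of fixed length $\lceil\ell_1\rceil$, and with $G$ equal to all the 1-marked dates of a block. Now $\theta$ is constant and no factor $N_i$ arises. There are $O(n/\ell_1)$ blocks, each with $ES_i^2\le C\ell_1$. Thus

$$d^T(\Sigma'+\Delta_1)^{-1}d=O_p(n^2+n\ell_1^\gamma).$$

Lemma A.2 applies to $\Sigma'$. The van Trees argument therefore goes through with $\delta_n$ replaced by $(n^2+n\ell_1^\gamma)^{-1/2}$, which is the stated rate. ∎

## APPENDIX B: PROOFS OF THE UPPER BOUNDS

### Proof of the Upper Bounds in Theorems 2.1 and 2.2

Put $e=\beta-\tilde\beta-\int(\beta-\tilde\beta)f$. The constraints in Step 3 give $\sum_t\hat w_tX_t=1$ and remove every term $\alpha_jv_{t-j}$. Therefore

$$\hat\mu-\mu=\sum_t\hat w_tX_te(Z_t)+\sum_t\hat w_t\varepsilon_t,\qquad (\hat\beta-\hat\mu)-(\beta-\mu)=-e.$$

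The weights $\hat w$ depend only on $X$. The function $e$ depends only on $X$, $\varepsilon$, and the $Z_t$ with $t>n/2$. Given these, the variables $e(Z_t)$ with $t\le n/2$ are independent and centered. By (A.1) and (3.5),

$$E[(\hat\mu-\mu)^2\mid X]\le C\{1+\rho^{-2}E(\|e\|^2\mid X)\}\,\hat w^T\Omega\hat w.$$

Lemma B.2 gives $E(\|e\|^2\mid X)=O_p(\rho^2)$, and Lemma B.3 gives $\hat w^T\Omega\hat w=O_p(\delta_n^2)$. Both bounds are uniform in $(\beta,\alpha)$. Markov's inequality and the triangle inequality give all three upper bounds. ∎

**Lemma B.1.** For large $\ell$, the filter $w=(1-F)h$ satisfies $\|w\|\asymp1$ and $\|P(F)^rw\|\le C\ell^{-r}$. Moreover, $\|a(F)h\|\ge c\ell^{-p}\|a\|$ for every polynomial $a$ of degree at most $q$, where $\|a\|$ is the norm of its coefficient vector.

*Proof.* The upper bounds follow from $\|h\|\le C$ and $(F-\zeta)^r\{\zeta^t\phi(t/\ell)\}=\zeta^{t+r}\nabla^r\phi(t/\ell)$.

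Suppose $|\omega-\arg\zeta|\le1/\ell$. The part of $\sum_th_te^{-i\omega t}$ that comes from $\zeta$ has real part at least $c\sqrt\ell$. The other parts are $O(\ell^{-1/2})$, by summation by parts. Parseval's identity and $\zeta\ne1$ now give $\|w\|\ge c$, and also

$$\|a(F)h\|^2\ge c\sum_\zeta\int_{-1}^1|a(\zeta e^{ix/\ell})|^2dx.$$

Let $a_\zeta(x)=a(\zeta e^{ix})$. Taylor expansion and the equivalence of norms on polynomials of degree at most $p$ yield

$$\|a(F)h\|\ge c\ell^{-p}\sum_\zeta\sum_{j\le p}|a_\zeta^{(j)}(0)|-C\ell^{-p-1}\|a\|.$$

Since $\kappa(p+1)>q$, a nonzero $a$ cannot vanish to order $p+1$ at every $\zeta$. The double sum is therefore a norm, and is at least $c\|a\|$. ∎

**Lemma B.2.** With $\beta_0=\beta-\int_0^1\beta$, we have $\sup_{\beta,\alpha}E(\|\tilde\beta-\beta_0\|^2\mid X)=O_p(\rho^2)$.

*Proof.* By Lemma B.1, the noise in (3.3) satisfies $E(\varepsilon_j^{*2}\mid X)\le C\ell_1^{-2r}/\min_tX_t^2$, where the minimum is over the block. Each block has $\min_t|X_t|\le\epsilon\sqrt n$ with probability at most $C\epsilon+o(1)$. By Markov's inequality, the probability that this happens for at least half of the blocks is also at most $C\epsilon+o(1)$. Hence, over the retained blocks,

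$$\sigma_*^2=\max_jE(\varepsilon_j^{*2}\mid X)=O_p(\rho^2).$$

Let $e_k=\beta_0-\tilde\beta_k$. In (3.4), condition on $X$, $\varepsilon$, and the $Z_t$ of the groups already used. Because $\sum_tc_t=0$, we may center both $\Pi_k(\cdot,Z_t)$ and $e_{k+1}(Z_t)$. Because $\sum_tc_t^2=1$, the conditional mean of $e_k$ is

$$e_{k+1}-\Pi_kTe_{k+1},\qquad\text{where } Tg=\frac f{f_1}\Big(g-\int gf\Big).$$

On functions with integral 0, $T$ is self-adjoint with spectrum in $[f_0/f_1,1]$. The ranges of the projections are nested, so $(I-\Pi_k)e_{k+1}=(I-\Pi_k)\beta_0$, which has norm at most $Cm_k^{-s}$. The conditional mean of $e_k$ thus has norm at most

$$(1-f_0/f_1)\|e_{k+1}\|+Cm_k^{-s}.$$

The summands in (3.4) are conditionally independent, and $\|\Pi_k(\cdot,z)\|^2\le Cm_k$. Expand the second moment of summand $j$. Every term in which some date appears only once has mean 0, and what remains is at most $Cm_k(\|e_{k+1}\|^2+\varepsilon_j^{*2})$. The conditional variance of $e_k$ is therefore at most

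$$Cc_*\Big(\|e_{k+1}\|^2+n_k^{-1}\sum_j\varepsilon_j^{*2}\Big).$$

For small $c_*$, there is consequently a constant $\chi<1$ such that

$$E(\|e_k\|^2\mid X)\le\chi E(\|e_{k+1}\|^2\mid X)+C(m_k^{-2s}+\sigma_*^2).$$

Since $m_k^{-2s}\le Ck^{4s}\rho^2$ and $\chi^{k^*}=o(\rho^2)$, iteration gives $E(\|e_1\|^2\mid X)\le C(\rho^2+\sigma_*^2)$. ∎

**Lemma B.3.** $\hat w^T\Omega\hat w=O_p(\delta_n^2)$.

*Proof.* Let $d_a=(a(L)X_{t+k_0})_{q<t\le n/2}$. The generalized least squares formula for the sum of the coefficients gives

$$(\hat w^T\Omega\hat w)^{-1}=\min\{d_a^T\Omega^{-1}d_a:\ \deg a\le q,\ a(1)=1\}.$$

We bound this minimum from below in two ways.

First, the largest eigenvalue of $\Omega$ is $O_p(1)$, because $n\rho^2\to0$. Also, $\min_a\|d_a\|^2$ is the residual sum of squares from regressing $X_t$ on the $q$ increments $v_{t-j}$. Their Gram matrix divided by $n$ tends in probability to $I/2$, and their cross products with $X_t$ are $O_p(n)$. The residual sum of squares is therefore $\sum_tX_t^2-O_p(n)$. Since $n^{-2}\sum_tX_t^2$ converges in law to a positive variable, $\hat w^T\Omega\hat w=O_p(n^{-2})$. This suffices when $p\ge r$.

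Second, let $p<r$. In each block $J_i$ with $\tau_i\le n/4$, place filters $w^{i0},\dots,w^{iq}$ on $q+1$ consecutive stretches of length $\lfloor\lambda_i/(q+1)\rfloor$. The gaps between their supports tend to infinity, so all these filters are mutually $\Omega$-orthogonal. By Bessel's inequality,

$$d_a^T\Omega^{-1}d_a\ge\sum_i\sum_{j=0}^q\frac{(d_a^Tw^{ij})^2}{(w^{ij})^T\Omega w^{ij}}. \tag{B.1}$$

If $w^{ij}=(1-F)h^{ij}$, then $d_a^Tw^{ij}=\sum_th_t^{ij}a(L)v_{t+k_0}=g_{ij}^Ta$. The vector $g_{ij}\in\mathbb R^{q+1}$ depends only on the increments in its own stretch. Given $\mathcal F_i$, the vectors $g_{i0},\dots,g_{iq}$ are iid $N(0,\Gamma_i)$, and $\Gamma_i\succeq c\lambda_i^{-2p}I$ by Lemma B.1.

Let $\varsigma_i$ be the least singular value of the square matrix with rows $g_{ij}^T\Gamma_i^{-1/2}$, whose entries are conditionally iid standard normal. Simultaneously for all $a$ with $a(1)=1$,

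$$\sum_j(d_a^Tw^{ij})^2\ge c\,\varsigma_i^2\lambda_i^{-2p}.$$

For a small constant $c'$, the event $\mathcal A_i=\{\varsigma_i\ge c',\ O_i\le2\}$ belongs to $\mathcal F_{i+1}$ and has conditional probability at least $1/2$.

Put $\Theta=1+\max_{1\le t\le n}X_t^2/n=O_p(1)$. On $\mathcal A_i$ we have $X_t^2\le\Theta\bar X_t^2\le25\Theta\bar X_{\tau_i}^2$ throughout $J_i$. Lemma B.1 then gives $(w^{ij})^T\Omega w^{ij}\le C\Theta\lambda_i^{-2r}$. Hence the right side of (B.1) is at least

$$c\,\Theta^{-1}\sum_{\tau_i\le n/4}\lambda_i^{\gamma+1}1_{\mathcal A_i}.$$

Lemma A.3(ii) yields $\hat w^T\Omega\hat w=O_p(\Lambda_n^{-1})$. Together with the first bound, this proves the lemma. ∎
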